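# Total Search Is Necessary and Sufficient for Learning from Equivalence Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Gavaldà proved in 1994 that every honest class without approximate fingerprints can be learned from Equivalence queries in polynomial time with an oracle in the polynomial-time hierarchy. Köbler and Lindner lowered the oracle to $\Sigma_2^p$. We determine exactly which oracles work for all such classes: they are the oracles that solve every *total* $\Sigma_2$ search problem. This is strictly less than deciding $\Sigma_2^p$, unless the hierarchy collapses. An NP oracle is not enough, even for randomized learners, unless $\Sigma_2^p\cap\Pi_2^p=\mathrm{ZPP}^{\mathrm{NP}}$. We also characterize the individual classes for which randomness and an NP oracle do suffice.

## 1 Introduction

In Angluin's model of Equivalence queries [1], a learner proposes hypotheses and receives a counterexample to each wrong one. Throughout this paper the hypotheses come from the class being learned, and learners run in polynomial time. Definitions are given in Section 2.

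A learner can fail for lack of information or for lack of computing power. Angluin [2] found an obstacle of the first kind, called approximate fingerprints. Gavaldà [4] proved that there is no other, and bounded the computing power needed in its absence. His learner uses an oracle in $\Sigma_6^p$, and he notes that this can be reduced to $\Sigma_3^p$. The best bound we know is due to Köbler and Lindner, who state it for classes of polynomial query complexity.

**Theorem 1** [4, 9] *Every honest class without approximate fingerprints is learnable from Equivalence queries with an oracle in $\Sigma_2^p$.*

In later work [10], the same authors treat general types of queries, with an oracle whose level depends on the type. They show that this general theorem cannot be moved to a lower level unless the hierarchy collapses.

Our main result is that the power needed for Equivalence queries lies between two levels. A *total $\Sigma_2$ search problem* asks for a short string that always exists and that can be checked with an NP oracle. An oracle for such a problem may return any solution. It never has to recognize that there is none.

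**Theorem 2** *Every honest class without approximate fingerprints is learnable from Equivalence queries by a deterministic algorithm with an oracle for a total $\Sigma_2$ search problem.*

Theorem 1 follows by prefix search. Theorem 2 also has a converse.

**Theorem 3** *For every total $\Sigma_2$ search problem $S$ there is an honest class $\mathcal C_S$ without approximate fingerprints such that every oracle with which $\mathcal C_S$ is learnable solves $S$.*

Call a set $A$ *sufficient* if every honest class without approximate fingerprints is deterministically learnable from Equivalence queries with oracle $A$. The two theorems identify these sets, with no unproved assumption.

**Corollary 4** *A set is sufficient if and only if it solves every total $\Sigma_2$ search problem.*

If P = NP then every set is sufficient, so any separation from Theorem 1 must use some assumption. The usual one is enough.

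**Corollary 5** *A language belongs to $\mathrm P^A$ for every sufficient $A$ if and only if it belongs to $\Sigma_2^p\cap\Pi_2^p$. Moreover:*

i) *Unless $\Sigma_2^p=\Pi_2^p$, there is a sufficient $A$ with $\Sigma_2^p\not\subseteq \mathrm P^A$.*

ii) *SAT is not sufficient unless $\Sigma_2^p\cap\Pi_2^p=\mathrm P^{\mathrm{NP}}$. It does not suffice for randomized learners unless $\Sigma_2^p\cap\Pi_2^p=\mathrm{ZPP}^{\mathrm{NP}}$.*

The proof of Theorem 2 divides the learner's work into two search problems. The first, LOSSY, does not depend on the class, and a random string solves it with probability at least $1/2$. The second, a *consensus problem*, asks for a good query when the possible targets are given as an explicit list. This gives a characterization for each class separately.

**Theorem 6** *Let $\mathcal C$ be an honest class and $A$ a set.*

i) *Suppose $A$ solves LOSSY. Then $\mathcal C$ is deterministically learnable with $A$ if and only if $A$ solves a consensus problem for $\mathcal C$.*

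ii) *Suppose $\mathrm{NP}\subseteq\mathrm P^A$. Then $\mathcal C$ has a randomized learner with oracle $A$ if and only if $A$ solves a consensus problem for $\mathcal C$ with randomness.*

For boolean circuits a consensus is easy to find, and only the first problem remains.

**Theorem 7** *Boolean circuits are deterministically learnable with an oracle for LOSSY. The learner makes $O(n)$ Equivalence queries, where $n$ bounds the encoding length of the target and the lengths of the counterexamples.*

Theorem 7 implies both that circuits have a randomized learner with an NP oracle, as shown by Bshouty, Cleve, Gavaldà, Kannan, and Tamon [3], and that they have a deterministic learner with a $\Sigma_2^p$ oracle [9].

Our learner neither estimates the number of consistent concepts nor samples them uniformly. It keeps a hash table for their representations, eliminates everything in a few buckets, and then moves to a smaller table. Several ingredients come from earlier work. Hash functions as certificates that a set is small go back to Sipser [14], and hashing is central to [9]. Voting over a short list of consistent concepts is used in [3]. Our choice of buckets combines the double-sampling argument for $\varepsilon$-nets [5] with shifts in the manner of Lautemann [13]. The replacement of probabilistic arguments about hashing by the weak pigeonhole principle for $\mathrm P^{\mathrm{NP}}$ functions is due to Jeřábek [7].

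Section 2 fixes the model, and Section 3 introduces consensus problems. Section 4 proves Theorems 2 and 6. Section 5 proves Theorem 3 and Corollary 5. Section 6 treats circuits and extends Corollary 4 to learners that also make Membership queries.

## 2 Preliminaries

**Languages.** Let $\Sigma=\{0,1\}$, and write $\|X\|$ for the cardinality of a set $X$. For a language $c$ and a class of languages $T$, put $c^{\le n}=c\cap\Sigma^{\le n}$ and $T^{\le n}=\{c^{\le n}:c\in T\}$. The symbol $\oplus$ denotes bitwise exclusive or. Polynomial bounds are nondecreasing and take positive integer values. An NP oracle is used both to decide NP predicates and to find their least witnesses by prefix search.

**Representation classes.** A representation class $\mathcal C=(R,\Phi)$ assigns a concept $\Phi(r)\subseteq\Sigma^\star$ to each representation $r\in R\subseteq\Sigma^\star$. We write $r(w)=1$ if $w\in\Phi(r)$, and $r(w)=0$ otherwise. The *size* of a concept is the minimum length of its representations. The class is *honest* if $R\in\mathrm P$ and $r(w)$ is computable in polynomial time from $r$ and $w$.

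**Learning.** A teacher holds a target concept $c$ of $\mathcal C$. To a query $r\in R$ it replies YES if $\Phi(r)=c$, and otherwise with any string on which $\Phi(r)$ and $c$ differ. By adding a final query, we may assume that a learner stops exactly when it receives YES.

As in [2], the time used at every point of the run must be polynomial in the size of the target and the length of the longest counterexample so far. Equivalently, there is a polynomial $p$ with the following property.

> $(\ast)$ For every $n\ge1$, every target of size at most $n$, and every teacher, the learner receives YES or a counterexample longer than $n$ within its first $p(n)$ steps.

A *randomized* learner must achieve this with probability at least $3/4$, for each $n$, target, and teacher. It also stops only on YES, so it never gives a wrong output. Learners are deterministic unless stated otherwise.

**Search problems.** A *total $\Sigma_2$ search problem* is a relation $S(x,y)$ in $\mathrm P^{\mathrm{NP}}$ such that every $x$ has a solution $y$, and all solutions have length polynomial in $|x|$. Malformed inputs are given the empty string as their solution. The problem is in *normal form* if
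$$S(x,y)\iff |y|=p(|x|)\ \text{ and }\ \forall z\in\Sigma^{p(|x|)}\ Q(x,y,z)$$
for a polynomial $p$ and a polynomial-time predicate $Q$. Problems in this form make up the class $\mathrm{TF}\Sigma_2^p$; see [8, 11]. Every problem reduces to one in normal form: append to $y$ the oracle answers used in its verification and witnesses for the positive answers, and then pad. Two problems can be merged into one by tagging their inputs.

An algorithm with an oracle for $S$ must work whichever solutions it receives. A set $A$ *solves* $S$ if a polynomial-time machine with oracle $A$ finds a solution for every input. It solves $S$ *with randomness* if a randomized such machine finds one with probability at least $1/2$.

**The problem LOSSY.** The input is a pair of circuits with SAT gates,
$$E:\Sigma^N\to\Sigma^{N-1},\qquad D:\Sigma^{N-1}\to\Sigma^N,\qquad N\ge 2.$$
A solution is a string $z\in\Sigma^N$ with $D(E(z))\ne z$. This is Korten's Lossy Code problem [12] with SAT gates allowed. It corresponds to the class $\mathrm{rWPHP}_2$ of Kołodziejczyk and Thapen [11].

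Since $D$ takes at most $2^{N-1}$ values, at least half of all strings are solutions. Hence LOSSY is a total $\Sigma_2$ search problem, and random guessing solves it with randomness.

An oracle for LOSSY decides SAT. Given a formula $\varphi$, take $E(z_1z_2)=z_2$ and $D(z_2)=bz_2$, where $b=1$ exactly when $\varphi$ is unsatisfiable. A solution begins with 1 if and only if $\varphi$ is satisfiable.

We use LOSSY as follows. Suppose that some strings of length $N$ are called *bad*, and that there are two polynomial-time procedures with an NP oracle:

- an encoder that recognizes the bad strings and describes each with fewer than $N$ bits;
- a decoder that recovers each bad string from its description, ignoring trailing zeros.

Pad all descriptions to length $N-1$, give both procedures all-zero outputs where they are undefined, and compile them into circuits $E$ and $D$. Every bad $z$ satisfies $D(E(z))=z$. So one call to LOSSY yields a string that is not bad.

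## 3 Approximate Fingerprints as a Search Problem

In this section and the next, $\mathcal C=(R,\Phi)$ is an honest class. We use Gavaldà's version [4] of Angluin's definition.

**Definition 8** A pair $(w,b)$ is an *$\alpha$-approximate fingerprint* for a finite class $T$ if fewer than $\alpha\|T\|$ members of $T$ take value $b$ on $w$.

The class $\mathcal C$ *has approximate fingerprints* if there are polynomials $p_1,p_2$ such that, for every polynomial $q$ and infinitely many $n$, some class $T$ of concepts of size at most $p_1(n)$ satisfies:

i) $\|T^{\le p_2(n)}\|\ge2$;

ii) for each $r\in R$ with $|r|\le q(n)$ there is a $w\in\Sigma^{\le p_2(n)}$ such that $(w,r(w))$ is a $1/q(n)$-approximate fingerprint for $T^{\le p_2(n)}$.

We need the absence of fingerprints only for classes that are listed explicitly.

**Definition 9** Let $n\ge1$, and let $L$ be a nonempty list of representations of length at most $n$. Put $T_n(L)=\{\Phi(u)^{\le n}:u\in L\}$. A representation $r$ is a *$k$-consensus* for $(n,L)$ if, on every $w\in\Sigma^{\le n}$, at least $\|T_n(L)\|/k$ members of $T_n(L)$ agree with $r$.

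For polynomials $k$ and $p$, consider this task: given $0^n$ and such a list with $m$ entries, find a $k(n)$-consensus of length at most $p(n+m)$. If a solution always exists, we call the task a *consensus problem for $\mathcal C$*, with *parameter* $k$.

**Lemma 10** *Every consensus problem is a total $\Sigma_2$ search problem. If $\mathcal C$ has no approximate fingerprints, then it has a consensus problem.*

*Proof.* One NP query tells whether two entries differ on $\Sigma^{\le n}$. We can therefore keep exactly one entry for each member of $T_n(L)$. A further NP query tells whether there is a $w$ on which too few of these entries agree with $r$. This proves the first statement.

For the second, negate Definition 8 and take $p_1(n)=p_2(n)=n$. We obtain $q$ and $n_0$ such that a $q(n)$-consensus of length at most $q(n)$ exists whenever $n\ge n_0$ and $\|T_n(L)\|\ge2$. In all other cases $\|T_n(L)\|\le 2^{n_0}$. Then any entry of $L$ is a $2^{n_0}$-consensus, because it agrees with itself. Take $k(n)=q(n)+2^{n_0}$ and $p(n)=q(n)+n$. ∎

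Conversely, every learner finds a consensus. The proof runs the adversary of [2] on a list.

**Lemma 11** *Suppose $\mathrm{NP}\subseteq\mathrm P^A$. If $\mathcal C$ is learnable with $A$, then $A$ solves a consensus problem for $\mathcal C$. If the learner is randomized, then $A$ solves one with randomness.*

*Proof.* Let $p$ be as in $(\ast)$, and put $k=2p$. Given $(n,L)$, keep one entry for each member of $T_n(L)$, and let $m$ be the number kept. Simulate the learner for $p(n)$ steps. If a query $r$ is a $k(n)$-consensus, output it; its length is at most $p(n)$. Otherwise reply with the least $w\in\Sigma^{\le n}$ on which fewer than $m/k(n)$ entries agree with $r$.

Each reply is a valid counterexample for all but at most $m/k(n)$ entries. Suppose the simulation ends without output. Then at least $m/2$ entries $u$ are such that all replies are valid for the target $\Phi(u)$. These targets have size at most $n$, and the learner has received neither YES nor a counterexample longer than $n$. For a deterministic learner this contradicts $(\ast)$.

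For a randomized learner, give each entry $u$ a teacher that imitates the simulator while its replies are valid for $\Phi(u)$, and afterwards follows a fixed valid rule. On every coin sequence for which the simulation fails, the learner misses the deadline in $(\ast)$ against at least half of these teachers. Against each teacher this has probability at most $1/4$. By averaging, the simulation fails with probability at most $1/2$. In particular, a solution always exists. ∎

## 4 Sufficiency of Total Search

By Lemma 10, Theorem 2 follows from the next statement.

**Proposition 12** *Suppose $\mathcal C$ has a consensus problem with parameter $k$. Then $\mathcal C$ is learnable with oracles for that problem and for LOSSY. If $n$ bounds the size of the target and the lengths of the counterexamples, the learner makes $O(n\,k(n))$ Equivalence queries.*

Since LOSSY decides SAT, we use an NP oracle freely. We first give an algorithm $B$ that takes a number $n\ge1$ as input.

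**Notation.** Write $k=k(n)$ and $\nu=n+1$. Identify each string $r$ of length at most $n$ with $r10^{n-|r|}\in\Sigma^\nu$, and identify $\Sigma^\nu$ with the field $F=GF(2^\nu)$. An irreducible polynomial defining $F$ can be found with the NP oracle, since irreducibility is in P.

Let $d=2^\beta$ be the least power of two with $d\ge 8k(n+k+2)$, and put
$$t=d^2,\qquad M=d^5,\qquad \ell=6k\beta,\qquad \sigma=\ell\,(n+k+2).$$
All these numbers are polynomially bounded in $n$. We have $\nu<d$ and
$$\sigma+\nu<7k\beta\,(n+k+2)<\beta d\le t. \tag{1}$$

A *sample* is a finite set of pairs $(w,b)$ with $b\in\{0,1\}$. It is *short* if it has at most $\ell$ pairs, each with $|w|\le n+k$. (Lengths above $n$ are used only in Section 6.) A short sample can be written with exactly $\sigma$ bits: use the block $w10^{n+k-|w|}b$ for each pair, and all-zero blocks for the rest.

For a set $V$ of representations and a sample $e$, let
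$$V_e=\{v\in V: v(w)=b\text{ for all }(w,b)\in e\}.$$
Below, $V$ always has the form $(R^{\le n})_s$ for an explicitly stored sample $s$ of polynomial size. Membership in $V$ is thus decidable in polynomial time.

**Tables and nets.** Let $0\le\kappa\le\nu$. A *table of width $\kappa$* is a function $h:F\to\Sigma^\kappa$ given by a polynomial $f$ over $F$ of degree less than $d$, where $h(v)$ consists of the first $\kappa$ bits of $f(v)$. The *buckets* of $V$ are the sets $V\cap h^{-1}(y)$. The table *fits* $V$ if each bucket has fewer than $d$ elements. In that case any bucket can be listed in polynomial time with the NP oracle.

Suppose $h$ fits $V$. For $z=(z_1,\dots,z_M)\in(\Sigma^\kappa)^M$, a short sample $e$, and $y\in\Sigma^\kappa$, define
$$L(z)=\{v\in V: h(v)\in\{z_1,\dots,z_M\}\},\qquad \mathit{Hit}_z(e,y)=\{j: z_j\oplus y\in h(V_e)\}.$$
Both sets can be listed in polynomial time with the NP oracle, and $\|L(z)\|<dM=d^6$. We call $z$ a *net* for $(V,h)$ if, for every short sample $e$ and every $y\in\Sigma^\kappa$,
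$$L(z)\cap V_e=\emptyset\quad\Longrightarrow\quad\|\mathit{Hit}_z(e,y)\|<t.$$
Thus a short sample that empties the chosen buckets must empty most buckets in every shift of them.

The algorithm relies on two lemmas, which are proved under *Time complexity*. Each procedure runs in polynomial time, using NP queries and at most one further call to LOSSY.

**Lemma 13** *Given a table $h$ that fits $V$, one can find a net for $(V,h)$.*

**Lemma 14** *Given a table $h$ of width $\kappa\ge1$ that fits $V$, a net $z$ for $(V,h)$, and a short sample $e$ with $L(z)\cap V_e=\emptyset$, one can find a table of width $\max(0,\kappa-\beta)$ that fits $V_e$.*

**Algorithm.** Algorithm $B$ appears in Figure 1. We call each iteration of its outer loop a *stage*. We will establish three properties.

*P1:* Any representation output by $B(n)$ represents the target.

*P2:* If the target has size at most $n$, then $B(n)$ receives YES or a counterexample longer than $n$.

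*P3:* $B(n)$ halts in time polynomial in $n$, after $O(nk)$ Equivalence queries.

```
 1.  input n;
 2.  s := ∅;  κ := ν;  h := the table of width ν given by f(v) = v;
 3.  loop      { V denotes the representations of length ≤ n consistent with s }
 4.      find a net z for (V, h);
 5.      L := L(z);  e := ∅;
 6.      while L ≠ ∅ do
 7.          obtain a k-consensus r for (n, L) from the oracle;
 8.          ask r as an Equivalence query;
 9.          if the answer is YES then output r and halt;
10.          let w be the counterexample;  if |w| > n then give up;
11.          e := e ∪ {(w, 1 − r(w))};  L := L_e
12.      endwhile;
13.      if κ = 0 then give up;
14.      find a table h' of width κ' = max(0, κ − β) that fits V_e;
15.      s := s ∪ e;  h := h';  κ := κ'
16.  endloop
```

Figure 1. Algorithm $B$.

**Invariants.** The following statements hold throughout the run.

*I1:* If the target has size at most $n$, then $V$ and $V_e$ contain a representation of it.

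Indeed, every pair added in line 11 is labeled according to the target.

*I2:* After $i$ executions of line 11 within a stage, $\|T_n(L)\|\le d^6(1-1/k)^i$.

For $i=0$ this follows from $\|L(z)\|<d^6$. In line 11 we have $|w|\le n$, and $r$ is a $k$-consensus. So at least a fraction $1/k$ of the members of $T_n(L)$ agree with $r$ on $w$. All entries representing these members are removed.

Since $d^6(1-1/k)^\ell\le 2^{6\beta}\exp(-6\beta)<1$, a stage makes at most $\ell$ queries. In particular, $e$ is always short.

*I3:* At the start of each stage, $h$ has width $\kappa$ and fits $V$.

Initially $h$ is injective. When line 14 is reached, $e$ is short and $L(z)\cap V_e=L=\emptyset$. So Lemma 14 applies, and line 15 restores the invariant.

**Termination.** The width starts at $\nu$ and drops by $\beta$ per stage until it reaches 0. The stage of width 0 is the last. There are thus at most $\lceil\nu/\beta\rceil+1$ stages, and the number of queries is at most
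$$\ell\,(\lceil\nu/\beta\rceil+1)\le 6k(\nu+2\beta)=O(nk).$$

**Correctness.** An output occurs only after YES, which gives *P1*. Suppose $B$ gives up in line 13. A table of width 0 has a single bucket, so $L(z)=V$ and therefore $V_e=\emptyset$. By *I1*, the target has size greater than $n$. This gives *P2*.

**Time complexity.** Line 10 needs to read only $n+1$ symbols of the counterexample. All lists, samples, and queries have polynomial size. So *P3* follows from the two lemmas, which implement lines 4 and 14.

*Proof of Lemma 13.* If $\kappa=0$, there is only one tuple $z$. It has $L(z)=V$, and so is a net. Let $\kappa\ge1$. Regard tuples $z$ as strings of length $N=\kappa M$, and call $z$ bad if it is not a net.

The encoder first lists $L(z)$. It then asks whether there exist

- a short sample $e$ with which no member of this list is consistent,
- a string $y\in\Sigma^\kappa$, and
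- $t$ distinct indices $j$, each with some $v_j\in V_e$ satisfying $h(v_j)=z_j\oplus y$.

Because the list is explicit, this is an NP query. Its answer is positive exactly when $z$ is bad. In that case the encoder finds $e$ and $y$, and computes $J=\mathit{Hit}_z(e,y)$, which has at least $t$ elements. From $L(z)\cap V_e=\emptyset$ we get
$$z_j\notin h(V_e)\quad\text{for every } j. \tag{2}$$
Since $J$ is nonempty, $y$ is not all zeros. Let $a$ be the first position where $y$ has a 1. The two members of the pair $P_j=\{z_j,z_j\oplus y\}$ differ in position $a$. The description of $z$ consists of:

1. $e$ and $y$;
2. for each $j$, the member of $P_j$ with 0 in position $a$, with that position deleted;
3. for each $j\notin J$, in increasing order, bit $a$ of $z_j$.

By (1), its length is
$$\sigma+\kappa+(\kappa-1)M+(M-\|J\|)\le N+\sigma+\nu-t<N.$$

The decoder obtains $e$, $y$, $a$, and all the pairs $P_j$ from the first two parts. With the NP oracle it tests both members of each pair for membership in $h(V_e)$. By (2), $P_j$ meets $h(V_e)$ exactly when $j\in J$, and then $z_j$ is the member outside $h(V_e)$. For each other $j$, the next bit of the third part identifies $z_j$ within $P_j$.

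So every bad $z$ is recovered, and one call to LOSSY returns a net. ∎

*Proof of Lemma 14.* We first give a short name to each pair $(v,j)\in V_e\times\{1,\dots,M\}$. Put $y=h(v)\oplus z_j$, so that $j\in\mathit{Hit}_z(e,y)$. The *name* of $(v,j)$ consists of

- the string $y$;
- the rank of $j$ in $\mathit{Hit}_z(e,y)$;
- the rank of $v$ in its bucket of $V$, in lexicographic order.

Since $z$ is a net and $L(z)\cap V_e=\emptyset$, the first rank is less than $t=2^{2\beta}$. Since $h$ fits $V$, the second is less than $d=2^\beta$. Names can thus be written with exactly $\kappa+3\beta$ bits.

With the NP oracle, names can be computed and decoded in polynomial time. To decode, list $\mathit{Hit}_z(e,y)$ to obtain $j$, and then list the bucket with value $z_j\oplus y$ to obtain $v$.

Let $\kappa'=\max(0,\kappa-\beta)$ and $N=d(\nu+5\beta)$. Read a string of length $N$ as the $d$ coefficients of a polynomial $f$, followed by $d$ indices $j_1,\dots,j_d\in\{1,\dots,M\}$. Call the string bad if the table of width $\kappa'$ given by $f$ does not fit $V_e$. This means that there are distinct $v_1,\dots,v_d\in V_e$ whose values $f(v_i)$ have the same first $\kappa'$ bits, which is an NP condition.

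For a bad string, the encoder finds such elements. It writes the common prefix and then, for each $i$, the name of $(v_i,j_i)$ and the last $\nu-\kappa'$ bits of $f(v_i)$. As $\kappa-\kappa'\le\beta$ and $\kappa'\le\nu<d$, the length of this description is
$$\kappa'+d\,(\kappa+3\beta+\nu-\kappa')\le\kappa'+d\,(\nu+4\beta)<N.$$

The decoder obtains all $v_i$ and $j_i$ from the names, and all $f(v_i)$ from the remaining bits. It then knows $f$ at $d$ distinct points, and recovers the coefficients by interpolation.

One call to LOSSY therefore returns a string that is not bad. Its polynomial gives the required table. ∎

**Removing the input $n$.** Run $B(1),B(2),B(4),\dots$ until one of them gives an output, which is correct by *P1*. Let the target have size at most $n$, and let $n'<2n$ be the least power of two with $n'\ge n$. By *P3*, the runs up to and including $B(n')$ take time polynomial in $n$. By *P2*, the learner has by then received YES or a counterexample longer than $n$. This is $(\ast)$.

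If $n$ also bounds all counterexamples, no run after $B(n')$ takes place. The total number of queries is then $O(n'k(n'))=O(n\,k(n))$. This proves Proposition 12 and Theorem 2. ∎

*Proof of Theorem 6.* In both parts $\mathrm{NP}\subseteq\mathrm P^A$, so Lemma 11 gives the "only if" directions. Proposition 12 gives the other direction of (i).

For (ii), replace each call to LOSSY or to the consensus problem by repeated random attempts, checking each attempt with the NP oracle. Whatever has happened earlier, a call needs at most two attempts in expectation. The runs up to $B(n')$ thus take expected time polynomial in $n$. Markov's inequality gives $(\ast)$ with probability at least $3/4$. ∎

## 5 Necessity of Total Search

*Proof of Theorem 3.* We may assume that $S$ is in normal form, with polynomial $p$ and predicate $Q$.

**The class.** The class $\mathcal C_S$ has three kinds of representations.

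- The string $\langle0\rangle$ represents $\emptyset$.
- If $a$ is a satisfying assignment of a formula $\varphi$, then $\langle1,\varphi,a\rangle$ represents $\{\langle1,\varphi\rangle\}$.
- If $|y|=p(|x|)$, then $\langle2,x,y\rangle$ represents
$$\{\langle2,x\rangle\}\ \cup\ \{\langle3,x,y,z\rangle : |z|=p(|x|)\text{ and }Q(x,y,z)\text{ is false}\}.$$

This class is honest. The string $\langle2,x,y\rangle$ represents $\{\langle2,x\rangle\}$ exactly when $y$ is a solution for $x$. Since $S$ is total, $\{\langle2,x\rangle\}$ is always a concept, of size polynomial in $|x|$.

**Absence of fingerprints.** Fix polynomials $p_1,p_2$. Let $T$ be a class of concepts such that $U=T^{\le p_2(n)}$ has at least two members. Call the strings $\langle2,x\rangle$ *tags*. A string that is not a tag belongs to at most one concept of $\mathcal C_S$, and hence to at most half of the members of $U$. Each concept contains at most one tag, so at most one tag belongs to more than half of the members.

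If there is no such tag, take $r=\langle0\rangle$. If $\langle2,x\rangle$ is such a tag, its length is at most $p_2(n)$; take $r=\langle2,x,y\rangle$ for a solution $y$. In both cases, on every string at least half of the members of $U$ agree with $r$. Moreover $|r|\le q(n)$ for a polynomial $q\ge2$ that depends only on $p$ and $p_2$. Thus $\mathcal C_S$ has no approximate fingerprints.

**Using a learner.** Suppose $\mathcal C_S$ is learnable with $A$. We first decide SAT. Given $\varphi$, simulate the learner, and reply $\langle1,\varphi\rangle$ to each query that is not a representation of the form $\langle1,\varphi,a\rangle$. If $\varphi$ is satisfiable, this is a valid run for the target $\{\langle1,\varphi\rangle\}$. By $(\ast)$, a query containing a satisfying assignment then appears within a fixed polynomial number of steps. If $\varphi$ is unsatisfiable, no such query exists. Hence $\mathrm{NP}\subseteq\mathrm P^A$.

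Now, given $x$, simulate the learner on the target $\{\langle2,x\rangle\}$. To a query not of the form $\langle2,x,y\rangle$, reply $\langle2,x\rangle$. For a query $\langle2,x,y\rangle$, use $A$ to search for the least $z\in\Sigma^{p(|x|)}$ that falsifies $Q(x,y,z)$. If there is one, reply $\langle3,x,y,z\rangle$. Otherwise output $y$, which is a solution.

All replies are valid and have length polynomial in $|x|$. By $(\ast)$, a solution is found in polynomial time. ∎

If $\mathrm{NP}\subseteq\mathrm P^A$ and the learner is randomized, the second simulation shows that $A$ solves $S$ with randomness. Corollary 4 is immediate from Theorems 2 and 3.

*Proof of Corollary 5.* Let $K\in\Sigma_2^p\cap\Pi_2^p$. Finding a $\Sigma_2^p$ witness for one of the statements "$x\in K$" and "$x\notin K$" is a total $\Sigma_2$ search problem. By Corollary 4, $K\in\mathrm P^A$ for every sufficient $A$.

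If SAT suffices for randomized learners, then it solves this problem with randomness. Solutions can be checked with the same oracle, so $K\in\mathrm{ZPP}^{\mathrm{NP}}$. Since $\mathrm P^{\mathrm{NP}}\subseteq\mathrm{ZPP}^{\mathrm{NP}}\subseteq\Sigma_2^p\cap\Pi_2^p$, we obtain (ii).

Now let $K\notin\Sigma_2^p\cap\Pi_2^p$. We construct a sufficient $A$ with $K\notin\mathrm P^A$ by finite extensions. Taking $K$ to be $\Sigma_2^p$-complete then gives (i).

Let $S_0,S_1,\dots$ list all total $\Sigma_2$ search problems in normal form, with solution lengths $p_0,p_1,\dots$. The list need not be effective. Let $G_0,G_1,\dots$ list the clocked polynomial-time oracle machines. *Block* $(j,x)$ consists of the strings $\langle j,x,a\rangle$ with $1\le a\le p_j(|x|)$, and its *content* is the sequence of their membership bits. Strings outside all blocks are kept out of $A$. Each step of the construction fixes the contents of finitely many blocks.

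At step $i$, call a set *admissible* if it respects the blocks already fixed, contains no string outside the blocks, and gives every other block $(j,x)$ the following content: some solution of $S_j$ for $x$ if $j<i$, and all zeros if $j\ge i$.

We claim that $G_i$ fails to decide $K$ with some admissible oracle. Suppose otherwise, and simulate $G_i$ nondeterministically with an NP oracle. When an unfixed block $(j,x)$ with $j<i$ is first queried, guess its content, and abandon the path unless the guess is a solution. Remember it for later queries. Use a finite table for the fixed blocks, and answer all remaining queries negatively.

By totality, some path is completed, and every completed path agrees with an admissible set. Every completed path therefore gives the correct answer about $K$. This puts both $K$ and its complement in $\Sigma_2^p$, a contradiction.

So choose an admissible set and an input on which $G_i$ errs, and fix all blocks queried in that computation accordingly. Then take the first unfixed block in a fixed enumeration of all blocks, and fix it to a solution. This ends step $i$.

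In the limit all blocks are fixed, and no $G_i$ decides $K$ with oracle $A$. A block $(j,x)$ can fail to hold a solution only if it was fixed during steps $0,\dots,j$. For each $j$ there are finitely many such blocks, and they can be handled by a finite table. Hence $A$ solves every $S_j$, and it is sufficient by Corollary 4. ∎

## 6 On boolean circuits and Membership queries

In the class *CIR*, a circuit with $a$ inputs represents the set of strings of length $a$ that it accepts. We use any standard encoding of circuits.

*Proof of Theorem 7.* Given $(n,L)$, use the NP oracle to keep one circuit for each member of $T_n(L)$. Let $m$ be the number kept, and let $c$ be the set of strings accepted by more than $m/2$ of them.

If more than $m/2$ of these circuits have the same number of inputs, then $c$ is computed by joining those circuits with a threshold circuit. Otherwise $c$ is empty. Either way, a circuit for $c$ is built in polynomial time, and it is a 2-consensus.

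Thus *CIR* has a consensus problem with parameter 2 that is solved by SAT, and hence with an oracle for LOSSY. Now apply Proposition 12. ∎

A Membership query asks for the value of the target on a chosen string. Say that $\mathcal C$ has *polynomial query complexity* if there are a polynomial $p$ and a strategy using both types of queries, with no limit on computation, that behaves as follows. On targets of size at most $n$, it receives YES or a counterexample longer than $n$ within $p(n)$ queries, each of length at most $p(n)$.

Hellerstein, Pillaipakkamnatt, Raghavan, and Wilkins [6] showed that honest classes of polynomial query complexity are learnable with a $\Sigma_4^p$ oracle. Köbler and Lindner [9] reduced this to $\Sigma_2^p$. Total search is again the exact requirement.

**Theorem 15** *Every honest class of polynomial query complexity is learnable from Equivalence and Membership queries with oracle $A$ if and only if $A$ solves every total $\Sigma_2$ search problem.*

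*Proof.* Each class $\mathcal C_S$ has polynomial query complexity, by Theorem 2. Both simulations in the proof of Theorem 3 know their target, so they can also answer Membership queries. This gives necessity.

For sufficiency, let $\mathcal C$ have a strategy with bound $p$, and put $k=2p$. Given $0^n$ and a list $L$ of $m\ge1$ representations of length at most $n$, ask for one of the following:

- an $r\in R$ with $|r|\le k(n)$ that, on each $w\in\Sigma^{\le n}$, agrees with at least $m/k(n)$ entries;
- a string $w$ with $|w|\le k(n)$ on which each of the values 0 and 1 is taken by at least $m/k(n)$ entries.

Solutions can be checked with an NP oracle. Suppose that none exists, and run the strategy for $p(n)$ queries. Answer each Membership query with a value taken by at least half of $L$. Answer each Equivalence query with a string in $\Sigma^{\le n}$ on which fewer than $m/k(n)$ entries agree with it.

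By induction, at least half of the entries remain consistent with all answers. Indeed, while some entry is consistent, the next query has length at most $p(n)$. As it is not a solution, the prescribed answer exists and contradicts fewer than $m/k(n)$ entries. So the strategy exceeds its bound on some target of size at most $n$, a contradiction. The problem is therefore total.

Use this problem in line 7 of algorithm $B$. For a solution of the second kind, ask $w$ as a Membership query, add the labeled string to $e$, and replace $L$ by $L_e$. Either kind of solution removes at least a fraction $1/k$ of the entries, so *I2* holds with $\|L\|$ in place of $\|T_n(L)\|$. Short samples allow strings of length $k$. The rest of Section 4 applies unchanged. ∎

We do not know whether the hypothesis on LOSSY in Theorem 6(i) can be weakened to $\mathrm{NP}\subseteq\mathrm P^A$. By the proof of Theorem 7, this would give a deterministic learner for circuits with only an NP oracle.
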